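\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}

\numberwithin{equation}{section}

\begin{document}

\title{Microlocal canonical forms for fully nonlinear single-input control systems of finite type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study germs at $(q_0,u_0)$ of control systems $\dot q=f(q,u)$ with scalar input and $n\ge2$ states, up to state-feedback equivalence. A germ is of finite type if the curve $f(q_0,\cdot)$ has infinite order contact neither with a straight line nor with a hyperplane through the origin. We put every smooth or analytic germ of finite type into an explicit normal form. No genericity is assumed, so abnormal points, equilibria, inflection points and cusps are included. The normalizing transformation is unique up to one weighted dilation in the analytic category, and also in the smooth category when $f_u$ and $f_{uu}$ do not both vanish at the base point. In these cases the functions in the normal form, taken up to the dilation, are complete invariants. This classifies the germs of a generic smooth system at all of its points, and all two-dimensional analytic germs whose curve of velocities at $q_0$ is not contained in a line.

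\medskip
\noindent{\bf Keywords:} Control system, feedback-equivalence, canonical form, functional moduli, abnormal extremal.

\medskip
\noindent{\bf MSC2020:} 93B10; 93C10; 53A55; 58K50
\end{abstract}

\section{Introduction}

Throughout the paper, systems and transformations are either all of class $C^\infty$ or all real analytic. A statement which mentions neither category holds in both.

The feedback classification of controllable linear systems is due to Brunovsk\'y \cite{Br}. For nonlinear systems
\begin{equation}\label{sys}
\dot q=f(q,u),\qquad q\in M,\quad u\in U,\qquad \dim M=n\ge2,\quad \dim U=1,
\end{equation}
the problem has functional moduli, even microlocally, that is, near a point $(q_0,u_0)$ of $M\times U$. Invariants were derived from the centro-affine geometry of the curves $f(q,\cdot)$ by Gardner and Wilkens \cite{GW,Wi}, and from critical Hamiltonians by Jakubczyk \cite{Ja}. At equilibria, Tall and Respondek \cite{TR1,TR2} obtained formal canonical forms by the method of Kang and Krener \cite{KK}. General conditions for the convergence of normal forms under analytic pseudo-groups are given in \cite{OSV}.

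Complete classifications by free functions are known for generic germs. Agrachev \cite[Proposition 3.2]{Ag} classified generic single-input control-affine systems in dimension three, which correspond to $n=2$. Agrachev and Zelenko \cite{AZ} classified generic germs (\ref{sys}), smooth for $n=3$ and analytic for $n\ge4$. They assume $f\wedge f_u\wedge\dots\wedge\p_u^{n-1}f\neq0$, together with further open conditions on Lie brackets.

Our starting point is the work of Serres \cite{Se}. For $n=2$ and $f_u\wedge f_{uu}\ne0$, he obtained the forms
\begin{align}
\dot q_1&=u,& \dot q_2&=1-\epsilon e^{2a(q,u)}u^2,\quad \epsilon=\pm1,\label{SN}\\
\dot q_1&=u,& \dot q_2&=e^{2a(q,u)}(1-u)^2,\label{SA}
\end{align}
near a normal and an abnormal extremal respectively. These forms do not classify the systems, since the transformations leading to them depend on arbitrary functions. Moreover, neither of them describes an equilibrium or a point where $f_u\wedge f_{uu}=0$.

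We remove this ambiguity and extend the result to all germs of finite type, in every dimension. The germs left out form a set of infinite codimension. An analytic germ is of finite type exactly when the curve $f(q_0,\cdot)$ lies neither in an affine line nor in a linear hyperplane. The main novelty is the treatment of non-generic germs: we assume no bracket condition in the state variables, no constancy of ranks and, at equilibria, no controllability.

\medskip
The results are proved in Section \ref{main}. Theorem \ref{th2} and Corollary \ref{corab} give conditions on $a$ which make (\ref{SN}) unique up to a reflection, and (\ref{SA}) unique. Theorem \ref{thn} extends the first of these forms to $n\ge3$, and Theorem \ref{thsing} treats all the remaining germs of finite type. The normal form always exists. It is unique up to a weighted dilation in the analytic category, and in the smooth category if $(f_u,f_{uu})\ne(0,0)$ at the base point. Example \ref{exflat} shows that smooth uniqueness can fail without this condition. A generic smooth system satisfies all our assumptions at every point (Corollary \ref{corgen}).

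Several ideas are borrowed. Coordinates are built from the successive flows of a frame, as in \cite{Ag,AZ}, and in the planar normal case a field of extremals is rectified, as in \cite{Se}. The weight-by-weight normalization against a monomial model is analogous to that of real hypersurfaces of finite type \cite{Ko}.

\section{Preliminaries}

\subsection{Counting the invariants}

Two germs are \emph{equivalent} if they are related by a local diffeomorphism $(q,u)\mapsto(\phi(q),\psi(q,u))$ matching the base points. A system is given by $n$ functions of $n+1$ variables, and $\psi$ can remove one of them. Accordingly, our forms contain $n-1$ functions of $n+1$ variables.

The difficulty lies in the functions of fewer variables. For instance, the change $\tilde q_1=\phi(q_1)$, $\tilde u=\phi'(q_1)u$ preserves the shape of (\ref{SN}) and subtracts $\log|\phi'|$ from $a$. We have to use up all freedom of this kind.

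\subsection{Germs of finite type}

We take $u_0=0$ and write $[g]_\rho=\frac1{\rho!}\p_u^\rho g|_{u=0}$. Set
\[
f_0=f(q_0,0),\qquad W_0=\{0\},\qquad W_\rho=\operatorname{span}\{[f]_1(q_0),\dots,[f]_\rho(q_0)\}.
\]
These objects are unchanged by feedback. The germ is of \emph{finite type} if, for some $k$,
\[
\dim W_k\ge2\qquad\text{and}\qquad W_k+\R f_0=T_{q_0}M.
\]
Let $k$ be the least such integer and let $m=\dim W_k$, so that $m=n$ or $m=n-1$. The \emph{type} of the germ is the set
\[
K=\{\rho:1\le\rho\le k,\ W_\rho\ne W_{\rho-1}\}=\{k_1<\dots<k_m\},\qquad k_m=k.
\]
The \emph{weights} are $w_i=k_i$ for $i\le m$, and $w_n=0$ if $m=n-1$. They define the \emph{dilations}
\[
D_\lambda(x,u)=(\lambda^{w_1}x_1,\dots,\lambda^{w_n}x_n,\lambda u),\qquad\lambda\in\R^*.
\]
Note that $k_1\le2$ if and only if $(f_u,f_{uu})\neq(0,0)$ at the base point.

Each germ of finite type belongs to exactly one of three classes.
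\begin{itemize}
\item[(O)] $K=\{1,\dots,n-1\}$ with $n\ge3$; or $n=2$, $K=\{1,2\}$ and $f_0\notin W_1$.
\item[(S1)] $K=\{1,\dots,n\}$ and $f_0\in W_{n-1}$. We then denote by $r$ the least integer such that $f_0\in W_r$.
\item[(S2)] $K\ne\{1,\dots,m\}$. We then denote by $j$ the least index such that $k_j>j$.
\end{itemize}
Indeed, if $K=\{1,\dots,n\}$ and $n\ge3$, the minimality of $k$ forces $f_0\in W_{n-1}$. We call the germs in (O) \emph{ordinary} and the others \emph{singular}. For $n=2$, the normal case of \cite{Se} is (O), and the germs (\ref{SA}) at $u=1$ belong to (S1) with $r=1$.

For any choice of the input, the vector fields $e_i=[f]_{w_i}$, $1\le i\le n$, form a frame near $q_0$. Let $\theta^1,\dots,\theta^n$ be the dual coframe and let $\Phi^i=\theta^i(f)$. In coordinates $x$ centred at $q_0$, write $\theta^i=\sum_lA^i_l\,dx_l$. The system becomes
\begin{equation}\label{form}
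A(x)\,\dot x=\Phi(x,u),\qquad [\Phi^i]_{w_l}=\delta^i_l\quad(1\le i,l\le n).
\end{equation}
Conversely, the identities in (\ref{form}) say that the columns of $A^{-1}$ are the fields $[f]_{w_l}$. Thus $A$ and $\Phi$ are determined by the coordinates and the input. By the definition of $K$,
\begin{equation}\label{type}
\begin{aligned}
\Phi^i(q_0,u)&=\Phi^i(q_0,0)+u^{k_i}+O(u^{k_i+1})&&(i\le m),\\
\Phi^n(q_0,u)&=1+O(u^{k+1})&&(\text{if }m=n-1).
\end{aligned}
\end{equation}
A \emph{rescaling} $\tilde u=s(q)u$, with $s(q_0)\ne0$, multiplies $\theta^i$ by $s^{w_i}$ and $[\Phi^i]_\rho$ by $s^{w_i-\rho}$.

\subsection{Polynomial form of a family of functions}

We shall use the following classical result. For existence, see \cite{Le} in the analytic case and \cite[Theorem 7.5.13]{Ho} in the smooth case.

\begin{proposition}\label{prep}
Let $g(p,u)$ be a real function germ at $0\in\R^N\times\R$ with $g(0,u)=c+u^\mu$, $\mu\ge2$. There is a germ $\Psi(p,v)$ with $\Psi(0,0)=0$ and $\Psi_v(0,0)=1$ such that
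\[
g(p,\Psi(p,v))=v^\mu+\sum_{\rho=0}^{\mu-2}g_\rho(p)v^\rho
\]
for some germs $g_\rho$. Any such $\Psi$ satisfies $\Psi(0,v)=v$. It is unique in the analytic category, and in the smooth category if $\mu=2$.
\end{proposition}

Let us check the last two assertions. The function $\Psi(0,v)^\mu$ is a monic polynomial of degree $\mu$ vanishing to order $\mu$, so $\Psi(0,v)=v$. If $\mu=2$, then $g_0$ is the critical value of $g(p,\cdot)$ and $v=\pm\sqrt{g-g_0}$, which determines $\Psi$. In the analytic case, suppose that two solutions agree in all degrees less than $\nu\ge1$ in $p$, and let $h$ be the part of degree $\nu$ of their difference. Then $\mu v^{\mu-1}h$ is a polynomial in $v$ of degree at most $\mu-2$, so $h=0$.

\section{Microlocal canonical forms}\label{main}

We first normalize the input up to rescaling, by a construction carried out in each tangent space separately. We then fix the rescaling and the coordinates together. For ordinary germs the origin of the input must also be chosen. Only ordinary differential equations occur, which is why the method works in the smooth category.

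\subsection{Normalization of the input}

For an integer $d\ge1$, let $i(d)$ be the least $i\le m$ such that $k_i+d\notin K$. It exists because $k_m+d\notin K$. Put
\[
P_d=[\Phi^{i(d)}]_{k_{i(d)}+d},\qquad \Delta=\{k_2-k_1,\dots,k_m-k_1\}.
\]
The input is \emph{normalized} if, for all $q$ near $q_0$,
\begin{equation}\label{P}
\Phi^1\text{ is a polynomial of degree }k_1\text{ in }u,\qquad P_d=0\quad(d\in\Delta).
\end{equation}
Since $i(d)=1$ for $d\notin\Delta$, all the $P_d$ then vanish. For a singular germ, the input is \emph{centred} if, for all $q$ near $q_0$,
\begin{equation}\label{C}
C=0,\qquad\text{where}\quad
C=\begin{cases}[\Phi^{r+1}]_0&\text{in case (S1)},\\ [\Phi^j]_{k_j-1}&\text{in case (S2)}.\end{cases}
\end{equation}
Both properties are preserved by rescalings. Note that $C(q_0)=0$ for every input.

\begin{lemma}\label{input}
{\rm(a)} A singular germ has a normalized centred input. This input is unique up to rescaling in the analytic category, and in the smooth category if $k_1\le2$.

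{\rm(b)} For an ordinary germ with $n\ge3$, there is a germ $\psi(q,t,v)$, with $\psi(q,t,0)=t$ and $\psi_v\neq0$, such that the normalized inputs $v$ are exactly those defined by
\[
u=\psi(q,\sigma(q),s(q)v),\qquad \sigma(q_0)=0,\quad s(q_0)\ne0.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the curve at $q_0$.} Fix $q=q_0$ and substitute $u=\chi(v)=v+cv^{d+1}+O(v^{d+2})$, with $d\ge1$. Mark the new objects with a tilde. By (\ref{type}), for $i\le m$,
\[
\Phi^i(\chi(v))=\Phi^i(v)+k_ic\,v^{k_i+d}+O(v^{k_i+d+1}).
\]
Hence $\theta^i(\tilde e_l)=[\Phi^i\circ\chi]_{k_l}$ equals $\delta^i_l$ whenever $l\le m$ and $k_l<k_i+d$. If $m=n-1$, then $\tilde e_n=e_n$. Applying $\theta^i$ to $f\circ\chi=\sum_l\tilde\Phi^l\tilde e_l$ therefore gives
\[
\Phi^i\circ\chi=\tilde\Phi^i+\sum_{l\le m,\ k_l\ge k_i+d}\theta^i(\tilde e_l)\,\tilde\Phi^l .
\]
Take $1\le d'\le d$ and $i=i(d')$. Since $k_i+d'\notin K$, every $l$ in the sum satisfies $k_l>k_i+d'$. By (\ref{type}) for $\tilde\Phi$, the sum contains no term $v^{k_i+d'}$. We obtain
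\begin{equation}\label{tri}
\tilde P_{d'}=P_{d'}\quad(d'<d),\qquad \tilde P_d=P_d+k_{i(d)}\,c .
\end{equation}

We can thus cancel $P_1,\dots,P_k$ successively. Then $\Phi^1=\Phi^1(0)+u^{k_1}h(u)$ with $h=1+O(u^{k+1})$. The change $v=u\,h(u)^{1/k_1}$ affects neither the frame nor $P_1,\dots,P_k$. So we may assume from now on that (\ref{P}) holds at $q_0$, with
\[
\Phi^1(q_0,u)=\Phi^1(q_0,0)+u^{k_1}.
\]
Relation (\ref{tri}) also shows that if $\chi=v+O(v^2)$ preserves (\ref{P}) at $q_0$, then $\chi-v$ has zero Taylor series. In particular, such a $\chi$ does not change the frame at $q_0$.

\emph{Step 2: infinitesimal rigidity.} Still at $q_0$, consider substitutions $u=v+\tau\xi(v)+O(\tau^2)$, where $\xi(0)$ may be nonzero. Define the frame, the $P_d$ and $C$ of the new curve by the same formulas at $v=0$, keeping $K$, $r$ and $j$ fixed. A dot denotes the derivative at $\tau=0$. These derivatives are linear in $\xi$.

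We claim that, for a singular germ, $\dot C$ is a nonzero multiple of $\xi(0)$. If $\xi(0)=0$, then $\dot C=0$, because $C(q_0)=0$ for every input. For $\xi=1$, the derivative of $[f]_\rho$ is $(\rho+1)[f]_{\rho+1}$. Hence the derivative of $[\Phi^i]_\rho=\theta^i([f]_\rho)$ is
\[
(\rho+1)[\Phi^i]_{\rho+1}-\sum_{l=1}^n(w_l+1)\,[\Phi^l]_\rho\,[\Phi^i]_{w_l+1}.
\]
In case (S1) this gives $\dot C=1$ if $r=0$, and $\dot C=-(r+1)\Phi^r(q_0,0)\neq0$ if $r\ge1$. In case (S2), (\ref{type}) shows that $[\Phi^l]_{k_j-1}=0$ for $l\ge j$. For $l<j$ we have $w_l+1\le j<k_j$, so $[\Phi^j]_{w_l+1}=0$. Hence $\dot C=k_j$, and the claim is proved.

Suppose now that $\xi(0)=0$ and that $\dot P_d=0$ for all $d$. The field $\xi'(0)v$ generates rescalings, so it has the same property. By (\ref{tri}), $\xi-\xi'(0)v$ has zero Taylor series. Consequently
\begin{equation}\label{rigid}
\dot\theta^1=-k_1\xi'(0)\,\theta^1 .
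\end{equation}

\emph{Step 3: existence.} Trivialize $TM$ near $q_0$. Let $\ell$ range over the covectors close to $\ell_0=\theta^1(q_0)$ with $\ell(e_1(q_0))=1$. We define an unknown $z$ and a substitution $u=\Psi(q,z,v)$ as follows.
\begin{itemize}
\item If $k_1\ge2$, put $z=\ell$ and $z_0=\ell_0$. Take $\Psi$ from Proposition \ref{prep}, applied to $\ell(f(q,u))$ with parameters $(q,\ell)$.
\item If $k_1=1$, put $z=(\ell,t)$ and $z_0=(\ell_0,0)$. Define $\Psi$ by $\ell(f(q,\Psi))=\ell(f(q,t))+v$, so that $\Psi(q,z,0)=t$.
\end{itemize}
In both cases $\Psi(q_0,z_0,v)=v$. The frame and the coefficients of the curve $v\mapsto f(q,\Psi(q,z,v))$ are now functions of $(q,z)$. Since $\ell(f(q,\Psi))$ is a monic polynomial of degree $k_1$, we have $\ell(e_i)=\delta^1_i$ for $i\le m$. Thus $\ell=\theta^1$ if $m=n$, and $\ell=\theta^1+\ell(e_n)\theta^n$ if $m=n-1$.

For a singular germ, consider the equations
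\begin{equation}\label{eqs}
P_d=0\ \ (d\in\Delta),\qquad \ell(e_n)=0\ \ (\text{if }m=n-1),\qquad C=0\ \ (\text{if }k_1=1).
\end{equation}
Their number equals the dimension of the space of unknowns $z$, and they hold at $(q_0,z_0)$. They imply $\ell=\theta^1$, and hence (\ref{P}) and (\ref{C}). Indeed, for $k_1\ge2$ we have $C=[\Phi^1]_{k_1-1}$, which vanishes by the choice of $\Psi$.

Let $\dot z$ lie in the kernel of the Jacobian of (\ref{eqs}) with respect to $z$ at $(q_0,z_0)$. Apply Step 2 to $\Psi(q_0,z_0+\tau\dot z,v)$. We have $\theta^1=\ell+O(\tau^2)$, so $\dot P_d=0$ for all $d$, and $\dot C=0$. Hence $\xi(0)=0$, which means $\dot t=0$ when $k_1=1$. By (\ref{rigid}), $\dot\ell$ is a multiple of $\ell_0$. It vanishes on the fixed vector $e_1(q_0)$, so $\dot\ell=0$. The Jacobian is therefore invertible. The implicit function theorem gives a unique solution $z(q)$ with $z(q_0)=z_0$, and $u=\Psi(q,z(q),v)$ is the required input.

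In case (b) we omit the equation $C=0$ and treat $t$ as a parameter, like $q$. Then $\xi(0)=0$ holds automatically, and the same argument gives a unique solution $\ell(q,t)$. We set $\psi(q,t,v)=\Psi(q,\ell(q,t),t,v)$.

\emph{Step 4: uniqueness.} Let $u=\chi(q,v)$ define a normalized input, centred in case (a), with coframe $\tilde\theta$. After a constant rescaling, $\chi_v(q_0,0)=1$, and Step 1 gives $\tilde\theta^1(q_0)=\ell_0$. After a further rescaling with $s(q_0)=1$, the covector $\ell(q)=\tilde\theta^1(q)$ takes the value $1$ on $e_1(q_0)$.

The function $\ell(q)(f(q,\chi))$ is a monic polynomial of degree $k_1$, with no term $v^{k_1-1}$ if $k_1\ge2$. It follows that $\chi(q,v)=\Psi(q,z(q),v)$. For $k_1=1$ this is immediate, with $z(q)=(\ell(q),\chi(q,0))$. For $k_1\ge2$ it is the uniqueness in Proposition \ref{prep}, with $z(q)=\ell(q)$. Finally, $z(q)$ solves the equations of Step 3, so $\chi$ is one of the inputs constructed there.
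\end{proof}

\subsection{Normalization of the state}

Write $\p_i=\p/\p x_i$ and $M_i=\{x_{i+1}=\dots=x_n=0\}$, so that $M_n$ is a full neighborhood of the origin. We shall impose on $A$ the conditions
\begin{equation}\label{A}
A^l_i=\delta^l_i\ \text{ on }M_i\quad(1\le i,l\le n),\qquad A^1_1\equiv1,\qquad \p_2A^2_1=0\ \text{ on }M_1 .
\end{equation}
Given a frame $e_1,\dots,e_n$, put $N_0=\{q_0\}$ and let $N_i$ be the germ of the union of the integral curves of $e_i$ through $N_{i-1}$. This is a submanifold of dimension $i$, which depends only on the lines $\R e_1,\dots,\R e_i$.

\begin{lemma}\label{state}
Let $\theta^1,\dots,\theta^n$ be a coframe near $q_0$ and let $s_0\ne0$. There are a unique function $s$ with $s(q_0)=s_0$ and unique coordinates $x$ centred at $q_0$ such that the matrix $A$ of the coframe $(s^{w_i}\theta^i)$ satisfies (\ref{A}). Replacing $s_0$ by $\lambda s_0$ replaces $s$ by $\lambda s$ and $x_i$ by $\lambda^{w_i}x_i$.
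\end{lemma}

\begin{proof}
The first condition in (\ref{A}) says that $\p_i=s^{-w_i}e_i$ on $M_i$. It forces $M_i=N_i$. Under this condition, $d(s^{w_2}\theta^2)(\p_1,\p_2)=-\p_2A^2_1$ on $M_1$. So the third condition is equivalent to
\[
w_2\,e_1(s)+s\,d\theta^2(e_1,e_2)=0\quad\text{on }N_1 .
\]
Since $m\ge2$, we have $w_2\ne0$, and this linear equation determines $s$ on $N_1$. The relation $dx_1=s^{w_1}\theta^1$ then determines $x_1$ on $N_1$.

Suppose that $s,x_1,\dots,x_{i-1}$ are known on $N_{i-1}$. The functions $x_1,\dots,x_{i-1}$ must be extended to $N_i$ as first integrals of $e_i$. Since $\theta^1(e_i)=0$, we have $\theta^1|_{N_i}=\sum_{l<i}\beta_l\,dx_l$, where the $\beta_l$ do not depend on the choice of $x_i$. The condition $A^1_1=1$ reads $s^{w_1}\beta_1=1$. It already holds on $N_{i-1}$, and it determines a unique extension of $s$ to $N_i$. Lastly, $x_i$ is determined on $N_i$ by $e_i(x_i)=s^{w_i}$ and $x_i|_{N_{i-1}}=0$.

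Each of these steps is forced, and the result satisfies (\ref{A}). The last assertion follows from uniqueness.
\end{proof}

\subsection{Ordinary case}

Consider an ordinary germ. We attach a frame $e_i(q,t)$, with dual coframe $\theta^i(q,t)$, to each velocity $f(q,t)$.
\begin{itemize}
\item For $n\ge3$, it is the frame of the curve $v\mapsto f(q,\psi(q,t,v))$ of Lemma \ref{input}(b).
\item For $n=2$, we put $e_2=f(q,t)$ and $e_1=\mu f_u(q,t)$. The form $\theta^2$ does not depend on $\mu$, and we define $\mu>0$ and $\epsilon=\pm1$ by $\mu^2\theta^2(f_{uu})=-2\epsilon$. A feedback preserves $\epsilon$ and changes this frame at most by the sign of $e_1$.
\end{itemize}
In both cases $e_n=f$, the field $e_1$ is proportional to $f_u$, and $\theta^2(f_{uu})\ne0$. Denoting $\p/\p t$ by a prime, we get
\begin{equation}\label{B}
\theta^1(e_n')\ne0,\qquad\theta^2(e_n')=0,\qquad\theta^2(e_1')\ne0 .
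\end{equation}

Substituting $t=\sigma(q)$, where $\sigma(q_0)=0$, gives a frame on $M$. Let $N_i$ be its flag of submanifolds, and put $\Gamma^i_l=d\theta^i(e_n,e_l)=-\theta^i([e_n,e_l])$. We claim that exactly one germ $\sigma$ satisfies
\begin{equation}\label{G}
\Gamma^2_1\equiv0,\qquad 2\Gamma^1_1=\Gamma^2_2\ \text{ on }N_1,\qquad\Gamma^1_i=0\ \text{ on }N_i\quad(1<i<n).
\end{equation}
By the chain rule,
\[
\Gamma^i_l=\theta^i(e_n')\,e_l(\sigma)-\theta^i(e_l')\,e_n(\sigma)+T^i_l(q,\sigma),
\]
where $T^i_l(q,t)$ is computed with $t$ held constant. By (\ref{B}), the first condition in (\ref{G}) is equivalent to an equation $e_n(\sigma)=y_n(q,\sigma)$. When it holds, $\Gamma^2_2$ is a known function of $(q,\sigma)$. The remaining conditions then become $e_i(\sigma)=y_i(q,\sigma)$ on $N_i$, for $1\le i<n$. The functions $y_i(q,t)$ do not depend on $\sigma$.

Introduce the vector fields $X_i=e_i+y_i\,\p/\p t$ on $M\times U$. Condition (\ref{G}) means that, for every $i$, the graph of $\sigma|_{N_i}$ is tangent to $X_i$. By induction on $i$, this graph must be $F(M_i)$, where
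\[
F(x)=e^{x_nX_n}\circ\dots\circ e^{x_1X_1}(q_0,0).
\]
Conversely, the projections of the $X_i$ to $M$ are independent, so the image of $F$ is the graph of a function $\sigma$. The field $X_i$ is tangent to $F(M_i)$, which projects onto the submanifold $N_i$ associated with $\sigma$. This proves the claim.

\medskip
Suppose first that $n=2$. Given $\sigma$, take the coordinates defined by $e^{q_2e_2}\circ e^{q_1e_1}(q_0)$. Then $\theta^1=g\,dq_1$ and $\theta^2=\beta\,dq_1+dq_2$, with $g=1$ and $\beta=0$ for $q_2=0$. Moreover,
\[
\Gamma^2_1=g^{-1}\p_2\beta,\qquad\Gamma^1_1=g^{-1}\p_2g,\qquad\Gamma^2_2=0 .
\]
So (\ref{G}) means that $\beta\equiv0$ and $\p_2g(q_1,0)=0$. For this $\sigma$, choose $u=\dot q_1$ as the input. At $u=0$ we have $f=\p_2$ and $f_u=\p_1$. The system therefore has the form (\ref{SN}), and the definition of $e_1$ gives $g=e^{a(q,0)}$. Hence
\begin{equation}\label{aN}
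a(q_1,0,0)=\frac{\p a}{\p q_2}(q_1,0,0)=0 .
\end{equation}

Conversely, for a system (\ref{SN}) satisfying (\ref{aN}), the frame attached to $\sigma=0$ is $(e^{-a(q,0)}\p_1,\p_2)$. It satisfies (\ref{G}), and the construction returns the given coordinates and input. Since (\ref{G}) is unaffected by the sign of $e_1$, this sign is the only choice made. We have obtained the following result.

\begin{theorem}\label{th2}
Let $n=2$, and assume $f\wedge f_u\ne0$ and $f_u\wedge f_{uu}\ne0$ at the base point. Then the germ is equivalent to the germ at the origin of a system (\ref{SN}) satisfying (\ref{aN}). The only possible equivalences between two such germs are the identity and $(q_1,q_2,u)\mapsto(-q_1,q_2,-u)$. Thus $\epsilon$ and $a$, the latter up to this reflection, are complete invariants.
\end{theorem}

\begin{remark}
According to \cite{Se}, the control curvature of (\ref{SN}) is $\kappa=-\p_2^2a-(\p_2a)^2$ at $u=0$. So $g=e^{a(q,0)}$ solves $\p_2^2g+\kappa(q,0)g=0$, and (\ref{aN}) supplies the Cauchy data. One may therefore replace $a$ by the two arbitrary functions $\kappa(q,0)$ and $a_u(q,u)$.
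\end{remark}

Suppose now that $n\ge3$, so that the weights are $(1,\dots,n-1,0)$. A rescaling preserves the $N_i$ and replaces $\Gamma^i_l$ by
\[
s^{w_i-w_l}\big(\Gamma^i_l+w_i\,\delta^i_l\,e_n(s)/s\big).
\]
It therefore preserves (\ref{G}). By Lemma \ref{input}(b) and the claim, there is a normalized input whose frame satisfies (\ref{G}), and it is unique up to rescaling. Lemma \ref{state} fixes the rescaling and the coordinates up to a dilation.

It remains to express the conditions in terms of $A$ and $\Phi$. Under (\ref{A}) we have $e_n=\p_n$, so $\Gamma=(\p_nA)A^{-1}$. In particular $\Gamma^l_i=\p_nA^l_i$ on $M_i$, and $\Gamma^1_1=0$ on $M_1$. Thus (\ref{G}) is equivalent to
\begin{equation}\label{GA}
\big((\p_nA)A^{-1}\big)^2_1\equiv0,\quad\ \p_nA^2_2=0\text{ on }M_1,\quad\ \p_nA^1_i=0\text{ on }M_i\ \ (1<i<n).
\end{equation}
For $1\le d\le n-2$ we have $i(d)=n-d$. So (\ref{P}) says that $\Phi^1=u$ and $[\Phi^i]_n=0$ for $1<i<n$. This proves the next theorem.

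\begin{theorem}\label{thn}
Let $n\ge3$, and assume $f\wedge f_u\wedge\dots\wedge\p_u^{n-1}f\ne0$ at the base point. Then the germ is equivalent to the germ at the origin of a system
\[
A(x)\dot x=\big(u,\ u^2+u^{n+1}a_2,\ \dots,\ u^{n-1}+u^{n+1}a_{n-1},\ 1+u^na_n\big)^{\top},
\]
where the $a_i$ are functions of $(x,u)$ and $A$ satisfies (\ref{A}) and (\ref{GA}). Dilations preserve this class of systems, and every equivalence between two of them is a dilation.
\end{theorem}

\begin{remark}
The functions $a_i$ are arbitrary. The first equation in (\ref{GA}) can be solved for $\p_nA^2_1$, because $A(0)$ is the identity. It is then a scalar ordinary differential equation in $x_n$, which determines $A^2_1$ from its restriction to $M_{n-1}$ and the other entries. These data are subject only to the remaining conditions in (\ref{A}) and (\ref{GA}), which prescribe constant values of entries or first derivatives on coordinate subspaces.
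\end{remark}

\subsection{Singular case}

Consider a singular germ. Choose a normalized centred input by Lemma \ref{input}(a), and apply Lemma \ref{state} to its coframe. In the resulting coordinates, and with the input rescaled by the resulting function $s$, conditions (\ref{P}), (\ref{C}) and (\ref{A}) all hold.

Suppose that two choices of coordinates and input satisfy these conditions. Under the uniqueness hypothesis of Lemma \ref{input}(a), the inputs differ by a rescaling $s$. By Lemma \ref{state}, $s$ is a constant $\lambda$ and the two choices differ by $D_\lambda$. We arrive at our main result.

\begin{theorem}\label{thsing}
Every singular germ of finite type, in any dimension $n\ge2$, is equivalent to the germ at the origin of a system (\ref{form}) satisfying (\ref{P}), (\ref{C}) and (\ref{A}). Dilations preserve these conditions. In the analytic category, and in the smooth category if $k_1\le2$, every equivalence between two such normal forms is a dilation. In these cases the pair $(A,\Phi)$, up to dilation, is a complete invariant.
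\end{theorem}

The invariants satisfy no hidden relations. Indeed, any pair $(A,\Phi)$ which satisfies the stated identities, and the finitely many conditions at the origin that define the type and the class, is its own normal form.

\begin{example}\label{explane}
For $n=2$, condition (\ref{A}) leaves a single function $b(x)$ in $A$, and the normal form is
\[
\dot x_1=\Phi^1(x,u),\qquad\dot x_2=\Phi^2(x,u)+x_2^2\,b(x)\,\Phi^1(x,u).
\]
There are four cases. In each of them $a$ depends on $(x,u)$, and the other coefficients depend on $x$.
\begin{itemize}
\item \emph{Abnormal point}, $K=\{1,2\}$, $r=1$:
\[
\Phi^1=c+u,\qquad\Phi^2=u^2+u^4a,\qquad c(0)\ne0.
\]
\item \emph{Equilibrium}, $K=\{1,2\}$, $r=0$:
\[
\Phi^1=u,\qquad\Phi^2=c+u^2+u^4a,\qquad c(0)=0.
\]
\item \emph{Inflection point}, $K=\{1,k\}$, $k\ge3$:
\[
\Phi^1=c_0+u,\qquad\Phi^2=d_0+\sum_{\rho=2}^{k-2}d_\rho u^\rho+u^k+u^{k+1}a.
\]
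\item \emph{Critical point of $f(q_0,\cdot)$}, $K=\{k_1,k\}$, $k_1\ge2$:
\[
\Phi^1=\sum_{\rho=0}^{k_1-2}c_\rho u^\rho+u^{k_1},\qquad
\Phi^2=\sum_{0\le\rho<k,\ \rho\ne k_1}d_\rho u^\rho+u^k+u^{k+1}a.
\]
\end{itemize}
In the last two cases, $[a]_{k-k_1-1}=0$, and $c_\rho(0)=d_\rho(0)=0$ for $\rho\ge1$. Together with Theorem \ref{th2}, this list classifies all planar analytic germs for which $f(q_0,\cdot)$ does not lie in a line.
\end{example}

The abnormal case can also be stated in the form used in \cite{Se}.

\begin{corollary}\label{corab}
Let $n=2$, and assume $f\ne0$, $f\wedge f_u=0$ and $f_u\wedge f_{uu}\ne0$ at the base point. Then exactly one transformation brings the germ to the germ at $(q,u)=(0,1)$ of a system (\ref{SA}) with
\begin{equation}\label{aA}
a(0,q_2,1)=\frac{\p a}{\p u}(0,q_2,1)=0 .
\end{equation}
In particular, this function $a$ is a complete invariant.
\end{corollary}

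\begin{proof}
For a normalized centred input, $[f]_0=c\,e_1$ with $c\ne0$. By Lemma \ref{input}(a), exactly one such input $v$ has $[f]_0=e_1$. Take the coordinates defined by $e^{q_1e_1}\circ e^{q_2e_2}(q_0)$, and the input $u=\dot q_1$. At $u=1$ we have $f=f_u=\p_1$, so $\dot q_2=G(q,u)(1-u)^2$. Along $q_1=0$ we have $\theta^i=dq_i$, whence $u=1+v$ and $G=1+O(v^2)$. This gives (\ref{SA}) and (\ref{aA}).

Conversely, start from (\ref{SA}) with (\ref{aA}). At the origin of a centred input we have $f\wedge f_u=0$, which forces $u=1$. Hence $e_1=\p_1$. At each point of $q_1=0$, the parameter $u-1$ satisfies (\ref{P}) and has the frame $(\p_1,\p_2)$. Step 1 of the proof of Lemma \ref{input}, applied at that point, gives $e_2=\p_2$ there. So the construction returns the given coordinates and input.
\end{proof}

\begin{example}\label{exflat}
The restriction $k_1\le2$ cannot be dropped from the smooth part of Theorem \ref{thsing}. Let $\varphi=e^{-1/x_1^2}$ and $Q_\tau=u^3+(x_1^2+\tau\varphi)u$, for $0\le\tau\le1$. The systems
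\[
\dot x_1=Q_\tau,\qquad\dot x_2=Q_\tau^2
\]
are normal forms of type $\{3,6\}$. The function $\xi_\tau=-\varphi u/(3u^2+x_1^2+\tau\varphi)$ extends smoothly by zero to $x_1=0$, since $\varphi$ is flat and the denominator is at least $x_1^2$. We have $\p_\tau Q_\tau+\xi_\tau\p_uQ_\tau=0$, so the flow of $\xi_\tau\p_u$ is a smooth feedback between the systems $\tau=0$ and $\tau=1$. No dilation relates them, because only the first one is polynomial.
\end{example}

\subsection{Generic systems and symmetries}

The restriction in the smooth category is immaterial for generic systems.

\begin{corollary}\label{corgen}
For an open dense set of smooth systems on $M\times U$, in the Whitney topology, the germ at every point is of finite type with $k_1\le2$. All germs of such systems are therefore classified by Theorems \ref{th2}, \ref{thn} and \ref{thsing}.
\end{corollary}

\begin{proof}
In the space of $(2n+1)$-jets, the condition $f_u=f_{uu}=0$ has codimension $2n$. The condition $\operatorname{rank}(f_u,\dots,\p_u^{2n+1}f)<n$ defines a finite union of submanifolds of codimension at least $n+2$. Both sets are closed, and both codimensions exceed $\dim(M\times U)=n+1$. Thom's transversality theorem gives the result.
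\end{proof}

Uniqueness also determines the symmetries which fix the base point. For analytic systems with controllable linearization at an equilibrium, such symmetries were studied by Respondek and Tall \cite{RT}.

\begin{corollary}
Consider a germ of finite type, either in the analytic category or in the smooth category with $k_1\le2$. Its group of self-equivalences acts linearly in the canonical coordinates and is isomorphic to $\{1\}$, $\{\pm1\}$ or $\R^*$.
\end{corollary}

\begin{proof}
For planar ordinary germs this follows from Theorem \ref{th2}. In the other cases the group consists of dilations. Suppose that it contains $D_\lambda$ with $|\lambda|<1$. Each entry $H$ of $A$ or $\Phi$ satisfies $H\circ D_\lambda=\lambda^wH$, where $w=w_i-w_l$ for $A^i_l$ and $w=w_i$ for $\Phi^i$.

Expand $H$ in the variables of positive weight, to an order greater than $|w|$. The Taylor polynomial and the remainder $R$ satisfy the same identity as $H$. So the polynomial contains only monomials of weight $w$. Moreover, $R=\lambda^{-\nu w}R\circ D_{\lambda^\nu}$ tends to $0$ as $\nu\to\infty$, so $R=0$. Hence all dilations preserve the system.
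\end{proof}

The group $\R^*$ occurs for the models $\dot x_i=u^{w_i}$. Without the finite type assumption the group can be infinite-dimensional, as it is for $\dot x_1=u$, $\dot x_2=1$.

\end{document}
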